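# A Sharp Worst-Case Lower Bound for Smoothing Newton Methods at Sparse Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng and Tang solve sparse programs with symmetric cone constrained generalized equations by replacing $|x_i|$ with $\sqrt{x_i^2+\epsilon^2}$ and taking Newton steps in $\epsilon$ and the other unknowns together. We determine how fast this scheme can converge, in the worst case, near a nondegenerate solution with zero components. Step sizes in $(0,1]$ and targets for $\epsilon$ in $[0,\epsilon]$ may be chosen with full knowledge of the problem, provided that the residual stays below a fixed constant. Over problems of any dimension with bounded regularity constants, accuracy $\zeta$ then requires $(3+o(1))\log_2\log(1/\zeta)$ iterations. A three-step rule attains this bound, so the best uniform order is $2^{1/3}$. If negative targets are admitted, the best uniform order lies between $\sqrt2$ and $1.63$. We also show that the original algorithm, with its published backtracking factor and a small initial $\epsilon$, converges only linearly from an open set of starting points near every such solution. This disproves its stated quadratic convergence for inverse linear programs.

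**Keywords:** sparse program; smoothing Newton method; order of convergence; lower bound; inverse linear program

**MSC:** 49M15; 65K05; 90C60

## 1. Introduction

We study the local speed of smoothing methods for the sparse program

$$\min\ f(x,y)+\gamma\|x\|_1\quad\text{s.t.}\quad 0\in\phi(x,y)+\mathcal N_{\Gamma(x,y)}(y),\tag{1}$$

where $\Gamma(x,y)=\{y'\mid g(x,y,y')\in\mathcal K\}$ and $\mathcal K$ is a symmetric cone.

Cheng and Tang [1] smooth the $\ell_1$ norm with a parameter $\epsilon$ and the projection onto $\mathcal K$ with a parameter $\mu$. They collect $\epsilon$, $\mu$ and the smoothed optimality conditions in one system $E(Z)=0$. Following Qi, Sun and Zhou [2], they iterate

$$E(Z^k)+\mathcal JE(Z^k)\Delta Z^k=(\hat\epsilon_k,\hat\mu_k,0),\qquad Z^{k+1}=Z^k+\alpha_k\Delta Z^k.\tag{2}$$

We call $\hat\epsilon_k$ the *target*. Algorithm 1 of [1] starts from $(\epsilon_0,\mu_0)=(\bar\epsilon,\bar\mu)$ and uses

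$$(\hat\epsilon_k,\hat\mu_k)=\gamma_0\min\{1,\|E(Z^k)\|^2\}\,(\bar\epsilon,\bar\mu).$$

Its step size is the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with

$$\|E(Z^k+\alpha\Delta Z^k)\|^2\le[1-2\sigma(1-\gamma_0\bar\epsilon-\gamma_0\bar\mu)\alpha]\,\|E(Z^k)\|^2.\tag{3}$$

Here $\delta,\gamma_0\in(0,1)$, $\sigma\in(0,\frac12)$ and $\gamma_0(\bar\epsilon+\bar\mu)<1$. Theorems 4 and 5 of [1] assert superlinear convergence, and Theorem 8 asserts quadratic convergence for inverse linear programs.

The local theory of [2] requires $E$ to be semismooth at the solution. In the present case $E$ contains the terms $x_i/\sqrt{x_i^2+\epsilon^2}$, so it is discontinuous at every solution with a zero component. It is therefore natural to ask what rate (2) has at a sparse solution, and how far better steps and targets can improve it. Under the nondegeneracy assumptions of Section 2, we prove the following.

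- No rule with $0<\alpha_k\le1$ and $0\le\hat\epsilon_k\le\epsilon_k$ that keeps the residual below a fixed constant has uniform order above $2^{1/3}$. For $N$ iterations, one convex problem with $O(N^4)$ variables defeats all such rules at once. Negative targets cannot raise the order above $1.63$ (Theorem 1).
- The order $2^{1/3}$ is attained locally (Theorem 2). With negative targets, every order below $\sqrt2$ is attained (Proposition 1).
- For an interval of factors $\delta$ containing the value $0.6$ used in [1], and for small $\bar\epsilon$, Algorithm 1 of [1] is exactly linear on an open set of starting points (Theorem 3).

Related difficulties are familiar for other primal methods. Wright [3] explained the failure of the full Newton step after a barrier update. For the smoothing used here, Chan, Golub and Mulet [4] and Fountoulakis and Gondzio [5] improve the linearization by adding a dual variable, which changes the Newton system.

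Several works recover superlinear convergence over a group of primal steps. Extrapolation along the path of minimizers goes back to Fiacco and McCormick [6]. Gould [7] and Dussault [8] proved two-step superlinear convergence for penalty methods, and Wright and Jarre [9] treated barrier methods with linear objectives. Closest to our upper bound is work on affine scaling. Tsuchiya and Monteiro [10] used the half step as a corrector, and Saigal [11] obtained three-step quadratic convergence. We borrow their pattern of steps.

These papers give rates of particular rules. The recent analysis of Dai et al. [12] concerns the global complexity of a different smoothing Newton method. Second-order oracle bounds [13] contain a term of order $\log\log(1/\zeta)$, but do not separate order $2^{1/3}$ from order $2$. Our main contribution is the sharp lower bound over all steps and nonnegative targets, for which we know of no earlier counterpart.

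Section 2 rewrites the iteration in scaled variables. Section 3 proves the lower bound. Section 4 gives the matching method and analyzes the original one. Section 5 treats inverse linear programming, and Section 6 concludes.

## 2. Perturbation Approach

Norms are Euclidean and $\log$ is the natural logarithm. Algorithm 1 of [1] keeps $\mu_k=\omega\epsilon_k$ with $\omega=\bar\mu/\bar\epsilon$, so we substitute $\mu=\omega\epsilon$ throughout.

Fix a solution and let $I=\{i\mid x_i^*=0\}$. Let $z$ collect all unknowns other than $\epsilon$ and $x_I$, including the multipliers. Put $S(t)=t/\sqrt{1+t^2}$, applied componentwise. The smoothed optimality conditions have the form

$$R(\epsilon,x_I,z):=B\,S(x_I/\epsilon)+H(\epsilon,x_I,z)=0,\tag{4}$$

where $B$ is $\gamma$ times a coordinate embedding. Thus $\|E\|^2=(1+\omega^2)\epsilon^2+\|R\|^2$.

**Assumption 1.** The set $I$ is nonempty, and $H$ has a Lipschitz continuous Jacobian near $(0,0,z^*)$.

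**Assumption 2.** There is $t^*$ with $BS(t^*)+H(0,0,z^*)=0$, and the matrix $[\,B\ \ \mathcal J_zH(0,0,z^*)\,]$ is nonsingular.

The condition on $H$ holds for sufficiently smooth data under the strict complementarity assumed in [1]. Assumption 2 says that the subgradients at the zero components lie in $(-1,1)$, and that the optimality system with $x_I=0$ imposed as a constraint is nonsingular.

Introduce the scaled variable $t=x_I/\epsilon$ and write

$$V=(\epsilon,t,z),\qquad V^*=(0,t^*,z^*),\qquad \Phi(V)=BS(t)+H(\epsilon,\epsilon t,z).$$

**Definition 1.** For $M\ge1$, the solution is *$M$-regular* if Assumptions 1 and 2 hold and, on the ball $\|V-V^*\|\le1/M$, the Jacobian $\mathcal J\Phi$ is $M$-Lipschitz with $\|\mathcal J\Phi\|\le M$ and $\|(\mathcal J_{t,z}\Phi)^{-1}\|\le M$. A point is *centered* if

$$\|t-t^*\|\le\sqrt\epsilon,\qquad\|z-z^*\|\le2M^2\epsilon.\tag{5}$$

Every solution satisfying the two assumptions is $M$-regular for some $M$.

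**Definition 2.** A *run* is a sequence generated by (2) with $0<\alpha_k\le1$, $\hat\epsilon_k\le\epsilon_k$ and all $\epsilon_k>0$. It is *standard* if all $\hat\epsilon_k\ge0$.

Algorithm 1 of [1] generates standard runs. Indeed, its targets are positive and nonincreasing, $\hat\epsilon_0\le\epsilon_0$, and $\epsilon_{k+1}$ lies between $\hat\epsilon_k$ and $\epsilon_k$.

For one step of a run, mark the new point by $+$ and put

$$\Delta\epsilon=\hat\epsilon-\epsilon,\qquad\theta=\epsilon_+/\epsilon\in(0,1],\qquad\beta=\alpha/\theta.$$

Then $\alpha\Delta\epsilon=-(1-\theta)\epsilon$. In a standard run, $\alpha\ge1-\theta$.

**Lemma 1.** *Let $\epsilon>0$ and let $\mathcal J_{t,z}\Phi(V)$ be nonsingular. Define $(\Delta t,\Delta z)$ by $\Phi(V)+\mathcal J\Phi(V)(\Delta\epsilon,\Delta t,\Delta z)=0$. Then the step (2) is well defined, and*

$$t_+=t+\beta\Delta t,\qquad z_+=z+\alpha\Delta z.\tag{6}$$

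*If the solution is $M$-regular and $r:=\|V-V^*\|\le1/M$, then*

$$\|(t+\Delta t-t^*,\ z+\Delta z-z^*)\|\le M^2(|\hat\epsilon|+r^2).\tag{7}$$

**Proof.** Since $\Phi(\epsilon,t,z)=R(\epsilon,\epsilon t,z)$, the chain rule identifies the two Newton equations through $\Delta x_I=\epsilon\Delta t+t\Delta\epsilon$. Hence $(x_I)_+=\epsilon_+t+\alpha\epsilon\Delta t$, which gives (6).

Since $\Phi(V^*)=0$, Taylor's formula gives $\|\mathcal J\Phi(V)(V+\Delta V-V^*)\|\le Mr^2/2$. The first component of $V+\Delta V-V^*$ is $\hat\epsilon$. Solving for the other components proves (7). $\square$

Thus (2) is Newton's method for the regular map $\Phi$, but with step size $\beta$ in place of $\alpha$ in the variable $t$. In a standard run, a large reduction of $\epsilon$ forces $\beta$ to be large.

## 3. Lower Bound for the Perturbation Problem

Consider the following case of (1), in which $y\in\mathbb R$ and $\Gamma=\mathbb R$:

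$$\min\ f(x)+\|x\|_1\quad\text{s.t.}\quad e^y-1=0.\tag{8}$$

Here $z=(y,u)$, where $u$ is the multiplier, and

$$R=\big(\nabla f(x)+S(x/\epsilon),\ e^y-1,\ e^yu\big).$$

**Theorem 1.** *There are absolute constants $C,M_0,\rho>0$ with the following property. For every integer $N\ge1$ and every $\epsilon_0\in(0,1]$, there is a convex $C^\infty$ function $f$ of $n=9N^4$ variables such that the unique solution $(x^*,y^*)=0$ of (8) is $M_0$-regular. There is also a centered starting point with parameter $\epsilon_0$ such that every run of $k\le N$ steps from it, with $\|R\|\le\rho$ at all iterates, satisfies the following.*

*(i) If the run is standard, then every component of $x^k$ is at least $\epsilon_k/2$, and*

$$\log\frac1{\epsilon_k}\le C\Big(N^4+\log\frac1{\epsilon_0}\Big)2^{k/3}.$$

*(ii) Whatever the signs of the targets,*

$$\log\frac1{\max\{\epsilon_k,y_k\}}\le C\Big(N^4+\log\frac1{\epsilon_0}\Big)1.63^{\,k}.$$

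The problem is fixed before the run is chosen. The theorem therefore covers exact line searches and rules that look ahead. The starting point has $\|E\|=O(\epsilon_0)$. For small $\epsilon_0$, the residual condition thus holds for any line search that keeps $\|E\|$ within a fixed multiple of its initial value.

The proof gives each coordinate its own scale $d$. While $\epsilon\gg d$, the iteration behaves as if the kink of that coordinate had been moved by about $d^3$, whatever steps are taken. This error can be corrected only after $\epsilon$ has come down to $d$.

### 3.1. The Instance

Let $a=S(1)$. Newton's map for the equation $S(t)=a$ sends $1+w$ to $1+q(w)w^2$, where $q$ is continuous and $q(0)=S''(1)/(2S'(1))=-3/4$. Fix $\tau\in(0,1/20]$ and then $\rho>0$ so that

$$\tfrac12\le|q(w)|\le1\ \text{ for }|w|\le\tau,\qquad |S(t)-a|\le2\rho\ \Rightarrow\ |t-1|\le\tau.\tag{9}$$

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi(s)=0$ for $s\le\frac12$ and $\psi(s)=2-1/s$ for $s\ge1$. With a large absolute constant $C_0$, define

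$$\ell_0=C_0N^4+\log\frac1{\epsilon_0},\qquad\ell_j=\ell_0e^{j/N^3},\qquad d_j=e^{-\ell_j}\quad(1\le j\le n),$$

$$f(x)=\sum_{j=1}^nf_j(x_j),\qquad f_j'(s)=-a+d_j^2\,\psi(s/d_j).$$

Since $\ell_{j+1}-\ell_j\ge C_0N$, we may take $C_0$ so large that

$$d_j/d_{j+1}\ge\max\{2^{N+2},\tau^{-2}\},\qquad d_1\le\tau\epsilon_0,\qquad2d_1^2\le\rho,\tag{10}$$

and that $Nd_1^2$ is below any required absolute constant. In this section, the constants in $O(\cdot)$ are absolute and independent of $C_0$.

The function $f$ is convex and $|f_j'(0)|<1$, so $x^*=0$ is the unique minimizer. We have $t^*=(1,\dots,1)$, and the $j$th component of $\Phi$ is

$$\Phi_j(\epsilon,t_j)=S(t_j)-a+d_j^2\,\psi(\epsilon t_j/d_j).$$

Start at $y_0=\epsilon_0$, $u_0=0$ and $x^0=\epsilon_0t^0$, where $\Phi_j(\epsilon_0,t^0_j)=0$ for all $j$. Thus $x^0$ is the exact minimizer of the smoothed objective.

**Lemma 2.** *The solution is $M_0$-regular for an absolute constant $M_0$, and the starting point is centered.*

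**Proof.** Work on the set $|\epsilon|\le1$, $|t_j-1|\le\frac12$. The Jacobian of $(\Phi_j)_j$ in $t$ is diagonal, with entries at least $S'(3/2)$. The derivatives $\partial_{t_j}\Phi_j$, $\partial^2_{t_j}\Phi_j$ and $\partial_\epsilon\partial_{t_j}\Phi_j$ are uniformly bounded, and $\partial_\epsilon\Phi_j=O(d_j)$.

The remaining derivative is $\partial_\epsilon^2\Phi_j=t_j^2\psi''(\epsilon t_j/d_j)$. It vanishes unless $d_j\le3\epsilon$, and in that case it is $O((d_j/\epsilon)^3)$. Since $d_{j+1}\le d_j/2$, the vectors $(\partial_\epsilon\Phi_j)_j$ and $(\partial^2_\epsilon\Phi_j)_j$ have bounded norms. The block in $(y,u)$ is fixed and nonsingular. This proves the first claim.

Since $0\le\psi<2$ and $S'>1/3$ on $[0,1]$, we have $|t^0_j-1|\le6d_j^2$. With (10), this gives (5). $\square$

### 3.2. The Motion of One Coordinate

Fix a run as in Theorem 1; all time indices below refer to this run. Put $w_{j,k}=t_j^k-1$. By (9), (10) and the residual condition,

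$$|w_{j,k}|\le\tau\quad\text{for all }j,k.\tag{11}$$

Call $j$ *clean* if no $\epsilon_k$ lies in $(\tau d_j,d_j/\tau)$. Let $i_j$ be the first $k$ with $\epsilon_k<d_j/\tau$, or $\infty$ if there is none. By (10), $i_j\ge1$.

**Lemma 3.** *If $j$ is clean and $i=i_j<\infty$, then*

$$d_j^3/\epsilon_i\le w_{j,i}\le5d_j^3/\epsilon_i,\tag{12}$$

$$w_{j,k+1}=w_{j,k}\big(1-\beta_k+\beta_kq(w_{j,k})w_{j,k}\big)\qquad(k\ge i).\tag{13}$$

**Proof.** Drop the index $j$. Define $\bar t$ by $S(\bar t)=a-2d^2$, and let $b=\bar tS'(\bar t)$. Then $0<1-\bar t\le6d^2$ and $b=2^{-3/2}+O(d^2)$. Define $\eta_k$ and $v_k$ by

$$\eta_k=d^3/\epsilon_k,\qquad t^k=\bar t+\eta_kv_k/b.$$

For $k<i$ we have $\epsilon_kt^k>d$ and $\eta_k\le d^2$. Near such an iterate,

$$\Phi_j(\epsilon,t)=S(t)-S(\bar t)-\frac{d^3}{\epsilon t}.$$

In particular, the choice of $t^0$ gives $v_0=1+O(d^2)$. The Newton equation at step $k<i$ reads

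$$\Big(S'(t)+\frac\eta{t^2}\Big)\Delta t=S(\bar t)-S(t)+\frac\eta t-\frac\eta t\,\frac{\Delta\epsilon}\epsilon.$$

Suppose that $|v-1|\le\frac12$, so that $t=\bar t+O(\eta)$. Multiplying by $\alpha$ and using $\alpha\Delta\epsilon=-(1-\theta)\epsilon$, we get

$$\alpha\Delta t=\frac\eta b\big(\alpha(1-v)+1-\theta\big)+O(\eta^2).$$

By (6), $v_+=\theta v+b\alpha\Delta t/\eta$. Therefore

$$v_+-1=(\theta-\alpha)(v-1)+O(d^2).\tag{14}$$

Now $|\theta-\alpha|\le1$ and $Nd^2$ is small. Induction gives $|v_k-1|\le\frac12$ for all $k\le i$.

Since the coordinate is clean, $\epsilon_i\le\tau d$. Hence $0<1-\bar t\le6\tau\eta_i\le0.3\eta_i$. Also $1.4\le v_i/b\le4.3$. The identity $w_i=\eta_iv_i/b-(1-\bar t)$ now proves (12).

For $k\ge i$, (11) gives $\epsilon_kt^k<d/2$. Hence $\Phi_j=S(t)-a$ near the iterate, and (13) follows from (6). $\square$

### 3.3. Few Errors Can Be Cancelled

A well-chosen $\beta_k$ can make the factor in (13) vanish. We show that this helps only a few coordinates. Say that a clean $j$ *resonates* at step $k\ge i_j$ if

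$$\tfrac14\beta_k|w_{j,k}|<|1-\beta_k|<2\beta_k|w_{j,k}|.$$

If it does not, then (9) and (13) give

$$\tfrac14m_{j,k}|w_{j,k}|\le|w_{j,k+1}|\le2m_{j,k}|w_{j,k}|,\qquad m_{j,k}:=\max\{|1-\beta_k|,\ \beta_k|w_{j,k}|\}.\tag{15}$$

Call $j$ *good* if it is clean and never resonates. For good $j$ and $k\ge i_j$, (12) and (15) show that $w_{j,k}\ne0$.

**Lemma 4.** *At most $N^2$ coordinates are not good.*

**Proof.** By (10), the intervals $(\tau d_j,d_j/\tau)$ are disjoint and do not contain $\epsilon_0$. So at most $N$ coordinates are not clean.

Suppose that two clean coordinates $j<j'$ have $i_j=i_{j'}=i$ and first resonate at the same step $k$. By (10) and (12),

$$|w_{j,i}|/|w_{j',i}|\ge(d_j/d_{j'})^3/5\ge8^{N+1}.$$

As long as this ratio is at least one, the quantity $m$ in (15) is at least as large for $j$ as for $j'$. Each step before $k$ therefore divides the ratio by at most $8$, and $|w_{j,k}|/|w_{j',k}|\ge8$. Simultaneous resonance forces this ratio to be below $8$, a contradiction.

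Thus each pair $1\le i\le k\le N-1$ accounts for at most one coordinate. The total is at most $N+N(N-1)/2\le N^2$. $\square$

### 3.4. Proof of Theorem 1

Call a step

- *short* if $\theta\ge\frac13$;
- *long* if $\theta<\frac13$ and $\alpha\ge\frac23$;
- *overshooting* if $\theta<\frac13$ and $\alpha<\frac23$.

A standard run has no overshooting steps, because $\alpha\ge1-\theta$.

Let $j$ be good and $k\ge i_j$. We always have $m_{j,k}\ge|w_{j,k}|/2$, since either $\beta_k\ge\frac12$ or $|1-\beta_k|\ge\frac12$. In a long step, $\theta m_{j,k}\ge\alpha-\theta\ge\frac13$. Hence (15) gives

$$\epsilon_+|w_+|\ge\frac{(\epsilon|w|)^2}{24\,\epsilon}\quad\text{(short step)},\qquad\epsilon_+|w_+|\ge\frac{\epsilon|w|}{12}\quad\text{(long step)}.\tag{16}$$

We pass to logarithms, shifted by $2\ell_0$ to absorb constants. For good $j$, define

$$L_k=2\ell_0+\log\frac1{\epsilon_k},\qquad X_{j,k}=2\ell_0+\begin{cases}3\ell_j,&k\le i_j,\\-\log(\epsilon_k|w_{j,k}|),&k>i_j.\end{cases}$$

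Let $X_k$ be the minimum of $X_{j,k}$ over good $j$. We have

$$X_k\ge L_k\ge2\ell_0\ge2N.\tag{17}$$

Indeed, $X_{j,k}\ge L_k$ follows from $\epsilon_k\ge d_j$ when $k<i_j$, from (11) and (12) when $k=i_j$, and from (11) when $k>i_j$.

By (12) and (16), a short step gives $X_{j,k+1}\le2X_{j,k}-L_k+4$, and a long step gives $X_{j,k+1}\le X_{j,k}+4$. Both inequalities also hold for $k<i_j$, where $X_{j,k+1}=X_{j,k}$. Put $\chi=e^{2/N}$. Taking minima and using (17), we obtain

$$\begin{aligned}&L_{k+1}\le\chi L_k,\quad X_{k+1}\le\chi(2X_k-L_k)&&\text{(short step)},\\&X_{k+1}\le\chi X_k&&\text{(long step)}.\end{aligned}\tag{18}$$

The coordinates whose scale has not been reached give one more inequality. Suppose that

$$L_k\le300\,\ell_0\,3^N,\tag{19}$$

and let $h=\max\{\ell_0,\log(1/\epsilon_k)\}$. Then $\chi h\le\ell_0e^{9N}=\ell_n$, so at least $N^2+1$ of the numbers $\ell_1,\dots,\ell_n$ lie in $(h,\chi h]$. By Lemma 4, one of them belongs to a good $j$. This $j$ is clean and has $d_j<\epsilon_k$, so $i_j>k$. Therefore, for a step of any kind,

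$$X_{k+1}\le2\ell_0+3\chi h\le3\chi L_k.\tag{20}$$

At $k=0$ we have $h=\ell_0$, and the same argument gives $X_0\le5\chi\ell_0$.

Now consider the potential

$$W(L,X)=\max_{0\le s\le L}s^2(X-s).$$

It is nondecreasing in both arguments and homogeneous of degree three. For $X\ge L$,

$$\tfrac4{27}L^3\le W(L,X)\le\tfrac4{27}X^3.\tag{21}$$

Write $W_k=W(L_k,X_k)$ and assume (19).

*Short step.* For $s\le L_k$ we have $2X_k-L_k-s\le2(X_k-s)$. By (18), $W_{k+1}\le2\chi^3W_k$.

*Long step.* Let $Y=\min\{X_k,3L_k\}$. The choice $s=Y/3$ gives $W_k\ge\frac2{27}Y^3$. By (18), (20) and (21), $W_{k+1}\le\frac4{27}\chi^3Y^3\le2\chi^3W_k$.

*Overshooting step.* By (20) and (21), $W_{k+1}\le27\chi^3W_k$.

Let $c$ be the number of overshooting steps among the first $k$. Combining the three cases with (21) yields

$$L_k\le\chi^k\,2^{(k-c)/3}3^c\,X_0\le300\,\ell_0\,2^{(k-c)/3}3^c,\tag{22}$$

because $5\chi^{N+1}\le5e^4<300$. Inequality (22) implies (19), so induction proves it along the whole run. Part (i) is the case $c=0$, together with (11).

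For part (ii), the variable $y$ obeys

$$y_+=(1-\alpha)y+\alpha(y-1+e^{-y}).$$

For $0<y\le1$ this gives $y^2/3\le y_+\le y$. In an overshooting step it also gives $y_+\ge y/3$. Hence

$$\log(3/y_k)\le2^{k-c}\big(\log(3/\epsilon_0)+N\log3\big).\tag{23}$$

The factor $2^{k-c}$ decreases with $c$, while $2^{(k-c)/3}3^c$ increases. They agree at $k-c=\varphi k$, where $\varphi=\log27/\log108$. Their minimum is therefore at most $2^{\varphi k}\le1.63^k$, and (22) and (23) prove (ii). $\square$

**Remark 1.** Appending to (8) a fixed generalized equation in new variables, over any symmetric cone, leaves the Newton equations for $x$ and $y$ unchanged. The same bounds on the iterates then hold, however $\mu$ is updated. If $f$ itself is required to be level-bounded, as in [1], add a convex term that vanishes when all $|x_j|\le3$ and $|y|\le3$.

## 4. Smoothing Newton Method

### 4.1. A Method of Optimal Order

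With target $0$ and $\alpha=\frac12$ we have $\theta=\frac12$ and $\beta=1$. A half step is therefore a full Newton step in $t$. This is the counterpart of the affine scaling corrector of [10,11].

**Algorithm A:** Three-step smoothing Newton method.

- **Step 0.** Choose $\Lambda\ge9M^4$ and a centered point with $\Lambda\epsilon_0\le\frac14$. Set $k=0$.
- **Step 1.** Take two steps (2) with $\hat\epsilon=0$ and $\alpha=\frac12$.
- **Step 2.** Take one step (2) with $\hat\epsilon=\Lambda\epsilon_k^2$ and $\alpha=1$.
- **Step 3.** Replace $k$ by $k+3$ and go to Step 1.

**Theorem 2.** *At an $M$-regular solution, Algorithm A generates a standard run. Every iterate with index $3i$ is centered, and*

$$\Lambda\epsilon_{3i}=(\Lambda\epsilon_0)^{2^i},\qquad\|V^k-V^*\|\le\sqrt{2\epsilon_{3i}}\quad(3i\le k<3i+3).$$

*In particular, $\|R\|\le M\sqrt{2\epsilon_0}$ throughout, and the iterates and residuals converge with R-order at least $2^{1/3}$.*

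**Proof.** It suffices to treat the first cycle. Put $A=M^2$, $\epsilon=\epsilon_0$ and $r_k=\|V^k-V^*\|$. Then $9A^2\epsilon\le\frac14$. By (5),

$$r_0^2\le\epsilon+(1+4A^2)\epsilon^2\le2\epsilon\le M^{-2}.$$

The first two steps have $\beta=1$. Lemma 1 gives

$$\|t^1-t^*\|\le2A\epsilon,\qquad\|z^1-z^*\|\le2A\epsilon,\qquad r_1^2\le9A^2\epsilon^2\le2\epsilon,$$

and then

$$\|t^2-t^*\|\le9A^3\epsilon^2,\qquad\|z^2-z^*\|\le2A\epsilon,\qquad r_2^2\le9A^2\epsilon^2.$$

The third target is $\epsilon_3=\Lambda\epsilon^2\le\epsilon/4=\epsilon_2$, so $\beta=\epsilon/(4\epsilon_3)\ge1$. Since $r_2^2\le\epsilon_3$, the right side of (7) is at most $2A\epsilon_3$. Hence $\|z^3-z^*\|\le2A\epsilon_3$, and

$$\|t^3-t^*\|\le(\beta-1)\|t^2-t^*\|+2A\beta\epsilon_3\le3A\beta\epsilon_3=\tfrac34A\epsilon\le\sqrt{\epsilon_3}.$$

The new point is centered, and $\Lambda\epsilon_3=(\Lambda\epsilon)^2\le\frac14$. The last claims follow from $\|R\|=\|\Phi\|\le Mr_k$ and $x_I=\epsilon t$. $\square$

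Fix $M\ge M_0$ and $\epsilon_0>0$ with $36M^4\epsilon_0\le1$ and $M\sqrt{2\epsilon_0}\le\rho$. Consider all $M$-regular solutions, in all dimensions, and all centered starting points with parameter $\epsilon_0$. Let $T(\zeta)$ be the least $T$ such that, in every such case, some standard run with $\|R\|\le\rho$ reaches $\epsilon_k\le\zeta$ within $T$ steps.

**Corollary 1.** *As $\zeta\to0$,*

$$3\log_2\log\frac1\zeta-O\Big(\log\log\log\frac1\zeta\Big)\le T(\zeta)\le3\log_2\log\frac1\zeta+3.$$

**Proof.** Theorem 2 with $\Lambda=9M^4$ gives $\epsilon_{3i}\le4^{-2^i}$, and hence the upper bound. Theorem 1(i) with $N=T(\zeta)$ gives

$$\log(1/\zeta)\le C\big(T(\zeta)^4+\log(1/\epsilon_0)\big)2^{T(\zeta)/3}.$$

Take logarithms and use the upper bound to estimate $\log T(\zeta)$. $\square$

A quadratically convergent method would have leading coefficient $1$ in place of $3$. The next result shows that the sign condition in Theorem 1(i) cannot be dropped. Its first step is a variant of the classical extrapolation step [6,8].

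**Proposition 1.** *Let the solution be $M$-regular and let $0<\nu<\frac12$. If $\epsilon_0$ is small enough in terms of $M$ and $\nu$, then from every centered point there is a run with $\epsilon_{2i+2}=\epsilon_{2i}^{2-\nu}$ and $\|V^k-V^*\|=O(\epsilon_{2i}^\nu)$ for $k=2i,2i+1$. Its R-order is at least $\sqrt{2-\nu}$.*

**Proof.** Suppose that $r=\|V-V^*\|\le\epsilon^\nu$, as holds initially. Take $\alpha=\epsilon^{1-\nu}$ and $\hat\epsilon=2\epsilon-\epsilon^\nu$. Then $\epsilon_+=\epsilon^{2-\nu}$ and $\beta=1$, so Lemma 1 gives $r_+=O(\epsilon^\nu)$.

Next take $\alpha=1$ and $\hat\epsilon=\epsilon_+$. By Lemma 1, the new distance is $O(\epsilon^{2\nu})$. For small $\epsilon$ this is at most $\epsilon_+^\nu=\epsilon^{2\nu-\nu^2}$, so the argument can be repeated. $\square$

### 4.2. The Rate of the Original Algorithm

**Theorem 3.** *Let Assumptions 1 and 2 hold. Fix $\omega>0$, $\gamma_0\in(0,1)$, $\sigma\in(0,\frac12)$ and*

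$$2-\sqrt2<\delta<\frac{\sqrt5-1}2.$$

*For every sufficiently small $\bar\epsilon$, with $\bar\mu=\omega\bar\epsilon$, there is a nonempty open set of starting values $(x_I^0,z^0)$ from which Algorithm 1 of [1] converges to the solution with $\alpha_k=\delta$ for all $k$. Moreover, $\epsilon_k\ge(1-\delta)^k\bar\epsilon$, and*

$$\frac{\epsilon_{k+1}}{\epsilon_k}\to1-\delta,\qquad\frac{\|E(Z^{k+1})\|}{\|E(Z^k)\|}\to\kappa:=\frac{2\delta-1}{1-\delta}.$$

**Proof.** The bounds on $\delta$ give $\kappa^2<1-\delta<\kappa$. Put $w=t-t^*$. For small $s>0$, define

$$\mathcal D_s=\big\{V\ \big|\ \epsilon+\|z-z^*\|<s\|w\|,\ \ \|w\|^2<s\epsilon\big\}.$$

Its slice at $\epsilon=\bar\epsilon$ is open, and is nonempty when $\bar\epsilon<s^3$. The constants in this proof do not depend on $s$ or $\bar\epsilon$.

On $\mathcal D_s$ we have $\|w\|<s^2$. The matrix $BS'(t^*)$ is injective, so

$$\|E\|=(1+O(s))\,\|BS'(t^*)w\|.\tag{24}$$

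Hence $0<\hat\epsilon=O(\|w\|^2)=O(s\epsilon)$. By (7),

$$\Delta t=-w+O(\|w\|^2),\qquad\Delta z=z^*-z+O(\|w\|^2).$$

*The unit step is rejected.* For $\alpha=1$ we have $1/\beta=\hat\epsilon/\epsilon=O(s)$. Thus $\|w_+\|\ge c_1\|w\|/s$ for some $c_1>0$.

The quantities $\epsilon_+$, $z_+-z^*$ and $(x_I)_+=\hat\epsilon t+\epsilon\Delta t$ are all $O(\|w\|^2)$. By (4),

$$R_+=B\big(S(t^*+w_+)-S(t^*)\big)+O(\|w\|^2).$$

Since $S'>0$ everywhere, the first term has norm at least $c_2\min\{1,\|w_+\|\}$ for some $c_2>0$. As $\|w\|/s<1$, we get $\|R_+\|\ge c_3\|w\|/s$ for some $c_3>0$. For small $s$ this exceeds $\|E\|$, so (3) fails.

*The step $\delta$ is accepted.* For $\alpha=\delta$ we have $\theta=1-\delta+O(s)$ and $1-\beta=-\kappa+O(s)$. Therefore $\epsilon_+\ge(1-\delta)\epsilon$ and

$$w_+=-\kappa w+O(s\|w\|),\qquad\epsilon_++\|z_+-z^*\|\le(1-\delta+O(s))\,s\|w\|.$$

Fix $\vartheta<1$ larger than both $(1-\delta)/\kappa$ and $\kappa^2/(1-\delta)$. For small $s$, these estimates place the new point in $\mathcal D_{\vartheta s}$. By (24),

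$$\|E_+\|^2/\|E\|^2=\kappa^2+O(s)<1-\delta.$$

Since $2\sigma<1$, condition (3) holds.

By induction, $V^k\in\mathcal D_{\vartheta^ks}$ and $\alpha_k=\delta$ for all $k$. Hence $V^k\to V^*$, and the estimates above give both limits. $\square$

## 5. An Example

The application considered in [1] is the inverse linear program

$$\min\ \|c-c^0\|_1\quad\text{s.t.}\quad c=\hat A^T\lambda,\quad\lambda\ge0,\tag{25}$$

where the rows of $\hat A$ are the normals of the active constraints. With multipliers $y$ and $\pi$, its smoothed optimality system is

$$\begin{aligned}&S\big((c-c^0)/\epsilon\big)+y=0,\qquad-\hat Ay-\pi=0,\qquad c-\hat A^T\lambda=0,\\&\sqrt{\lambda_j^2+\pi_j^2+\mu^2}-\lambda_j-\pi_j=0\quad\text{for all }j.\end{aligned}\tag{26}$$

At a primal-dual solution, put $I=\{i\mid c_i^*=c_i^0\}$ and $P=\{j\mid\lambda_j^*>0\}$. Call the solution *nondegenerate* if $|y_i^*|<1$ for $i\in I$, $\lambda^*+\pi^*>0$, and the submatrix $\hat A_{PI}$ is square and nonsingular.

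**Proposition 2.** *Every nondegenerate solution of (25) with $c^*\ne0$ satisfies Assumptions 1 and 2, with $x=c-c^0$.*

**Proof.** Since $c^*\ne0$, the set $P$ is nonempty, and hence so is $I$. Apart from $S(x_I/\epsilon)$, all terms of (26) are analytic near the solution. The equation $S(t^*)=-y_I^*$ is solvable because $|y_i^*|<1$ on $I$.

A null vector of $\mathcal J_{t,z}\Phi(V^*)$ satisfies

$$S'(t^*)\Delta t+\Delta y_I=0,\qquad\Delta y_{I^c}=0,\qquad\hat A\Delta y+\Delta\pi=0,$$

$$\hat A^T\Delta\lambda=(0_I,\Delta c_{I^c}),\qquad\Delta\pi_P=0,\qquad\Delta\lambda_{P^c}=0.$$

Hence $\hat A_{PI}\Delta y_I=0$ and $\hat A_{PI}^T\Delta\lambda_P=0$, so the vector vanishes. Since $S'(t^*)$ is invertible, Assumption 2 holds. $\square$

Theorems 2 and 3 therefore apply at every such solution. For a concrete case, take

$$\hat A=(2\ \ 1),\qquad c^0=(2,0)^T.$$

The matrix $\hat A$ has full row rank, as Theorem 8 of [1] requires. Problem (25) minimizes $|2\lambda-2|+|\lambda|$ over $\lambda\ge0$. Its solution

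$$\lambda^*=1,\qquad c^*=(2,1)^T,\qquad y^*=(\tfrac12,-1)^T,\qquad\pi^*=0$$

is nondegenerate.

Use the values $\delta=0.6$, $\sigma=0.01$ and $\gamma_0=0.5$ from the experiments in [1], with $\bar\epsilon=\bar\mu$ small. By Theorem 3, on a nonempty open set of starting points the iterates converge and satisfy

$$\|Z^k-Z^*\|\ge0.4^k\,\bar\epsilon,\qquad\frac{\|E(Z^{k+1})\|}{\|E(Z^k)\|}\to\frac12.$$

Theorem 8 of [1] is thus false as stated. On the same problem, Algorithm A uses Newton systems of the same form and is locally three-step quadratically convergent in $\epsilon$.

## 6. Conclusions

Near a regular sparse solution, the smoothing Newton scheme of [1] can be improved from linear convergence to order $2^{1/3}$ by changing only its step sizes and targets. No standard run with a small residual does better in the worst case. Negative targets help, but they do not restore uniform quadratic convergence. Their exact order, between $\sqrt2$ and $1.63$, remains open.

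The lower bound is uniform over $M$-regular problems, and the dimension of the hard instance grows polynomially with the number of steps. It does not exclude a higher asymptotic order on one fixed problem, or on the subclass of inverse linear programs. Algorithm A is local and needs an upper bound on $M$.
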